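# On the consistency of exponentiality tests based on V-empirical Laplace transforms: an exact criterion and the detection rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all continuous alternatives against which the $L^2$ and $L^\infty$ exponentiality tests of Cuparić, Milošević and Obradović are consistent. The tests are consistent if and only if the Desu identity fails and the truncated mean $m(y)=E\min(X,y)$ satisfies $m(y^3/m(y)^2)=o(y)$. A finite moment of order $2/3$ guarantees the second condition, and no smaller order does. Against Pareto tails of index below $1/2$ the power tends to zero. We also find the exact order of the Kolmogorov distance that the tests detect uniformly. Under a bound on the mean and a condition of order $\beta$ at the origin, it is $(\log n)^{-2\beta/(2\beta+1)}$.

**keywords:** goodness-of-fit; exponential distribution; Laplace transform; consistency; heavy tails; V-statistics

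## 1 Introduction

When the exponential model for lifetime data is tested with no particular alternative in mind, the test is expected to detect any fixed departure once the sample is large enough.

Laplace transforms are a popular tool for building such tests. One approach uses the explicit form of the transform of the exponential law (see [2], [10]). Another starts from an equidistribution characterization and compares the V-empirical Laplace transforms of its two sides. Integral-type tests of this kind appear in [13], and an $L^2$-type test based on the Puri–Rubin characterization appears in [5]. Cuparić, Milošević and Obradović [4] proposed $L^2$ and $L^\infty$ tests based on the Desu identity $X\overset{d}{=}2\min(X_1,X_2)$, and showed that their local approximate Bahadur efficiencies are high.

The tests in [4] and [5] are presented as consistent, but their limits are derived only for alternatives with finite mean. Here we ask against exactly which alternatives they are consistent, and at what rate.

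One obstacle is classical. Desu's theorem [6] assumes the identity for minima of all sample sizes, and a single sample size admits non-exponential, log-periodic solutions (see [15], [11]). These are excluded by a regularity condition at the origin (see [9], [1], [14]).

There is a second obstacle, which regularity at the origin does not remove. The observations are divided by their mean. If the expectation is infinite, the scaled sample collapses to zero, and the point mass at zero satisfies the Desu identity. Consistency then depends on the speed of the collapse.

We have two aims. The first is a necessary and sufficient condition for consistency, with no assumption beyond continuity of the alternative. Its tail part also governs the tests from [5] and [13].

The second is the exact order of the distance from exponentiality that is detected uniformly. It is well known that Laplace transforms on the real axis control distribution functions only logarithmically (see the Freud–Korevaar remainder theory in [12, Chapter VII], and [16]). This suggests the order $1/\log n$. We show that the tests from [4] are strictly slower, and determine by how much. We know of no earlier result on either question for these tests.

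Section 2 contains the main results, and Section 3 extends the tail criterion to other characterizations. Section 4 compares the tests. The proofs are collected in two appendices.

## 2 Consistency of the test statistics

Let $X_1,\dots,X_n$ be a sample from a continuous distribution function $F$ with $F(0)=0$. Put $S=1-F$ and $Y_i=X_i/\bar X$, and let $S_n$ be the empirical survival function. We write $\|\cdot\|$ for the supremum norm and $\hat g(t)=\int_0^\infty e^{-tx}g(x)dx$.

The tests rest on the following known fact (see [9], [14]).

**Characterization 2.1.** *Let $F$ have a finite right derivative at zero. Then $X\overset{d}{=}2\min(X_1,X_2)$ if and only if $F$ is exponential.*

Define
$$D(x)=S(x)-S(x/2)^2,\qquad \Delta(t)=Ee^{-tX_1}-Ee^{-2t\min(X_1,X_2)}=-t\hat D(t).$$
Let $\Delta_n$ be the V-empirical version of $\Delta$, obtained by replacing $S$ with $S_n$. Then
$$\|\Delta_n-\Delta\|\le 3\|S_n-S\|. \tag{1}$$
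For a tuning parameter $a>0$, the statistics from [4] are
$$M^{\mathcal D}_{n,a}=\int_0^\infty\Delta_n(t/\bar X)^2e^{-at}dt,\qquad L^{\mathcal D}_{n,a}=\sup_{t>0}|\Delta_n(t/\bar X)|e^{-at}.$$
We treat them together by writing
$$T_n=\sqrt n\,N\big(\Delta_n(\cdot/\bar X)\big), \tag{2}$$
where $N(g)$ is either $(\int_0^\infty g^2e^{-at}dt)^{1/2}$ or $\sup_t|g(t)|e^{-at}$.

Under exponentiality, $T_n$ converges in distribution to the norm of a non-degenerate centered Gaussian process [4]. Fix $\alpha\in(0,1)$ and let $c_\alpha\in(0,\infty)$ be the upper $\alpha$-quantile of this limit. The test rejects when $T_n>c_n$, where $c_n\to c_\alpha$. It is *consistent against $F$* if its power tends to one. All results of this section hold for both statistics, every $a>0$ and every $\alpha$.

### 2.1 Fixed alternatives

Let $m(y)=E\min(X,y)=\int_0^yS(x)dx$.

**Theorem 2.2.** *The test is consistent against $F$ if and only if both of the following conditions hold:*
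$$S(2x)\ne S(x)^2\quad\text{for some }x>0, \tag{C1}$$
$$m\Big(\frac{y^3}{m(y)^2}\Big)=o(y),\qquad y\to\infty. \tag{C2}$$

Condition (C1) is the classical obstacle. It fails, for example, when
$$S(x)=\exp\big\{-x\big(1+\tfrac1{10}\sin(2\pi\log_2x)\big)\big\}.$$
Condition (C2) is new. The next corollary expresses its strength in terms of moments.

**Corollary 2.3.**

1. *If $S(x)=O(x^{-2/3})$, and in particular if $EX^{2/3}<\infty$, then (C2) holds.*
2. *For every $p\in(0,2/3)$ there is an absolutely continuous $F$ satisfying (C1), with $EX^p<\infty$, against which the power has lower limit zero.*

For Pareto-type tails the threshold is different, and the statistic has an explicit limit law.

**Theorem 2.4.** *Let $S(x)\sim\kappa x^{-\gamma}$ as $x\to\infty$, where $\kappa>0$ and $0<\gamma<1$. Then*
$$n^{1/2-\gamma}\,T_n\overset{d}{\to}N(t^\gamma)\,U_\gamma^{-\gamma},$$
*where $U_\gamma$ is positive stable with $Ee^{-sU_\gamma}=e^{-s^\gamma}$. Hence the power tends to one if $\gamma>1/2$, and to zero if $\gamma<1/2$. If $\gamma=1/2$, then, with $\zeta$ standard normal,*
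$$\sqrt n\,L^{\mathcal D}_{n,a}\overset{d}{\to}\frac{|\zeta|}{\sqrt{ae}},\qquad nM^{\mathcal D}_{n,a}\overset{d}{\to}\frac{2\zeta^2}{a^2}.$$

Thus the Lomax law $S(x)=(1+x)^{-\gamma}$ with $\gamma<1/2$ is accepted as exponential with probability tending to one, although its density is analytic at zero. The Lévy distribution belongs to the critical case.

### 2.2 Close alternatives

We measure the departure from exponentiality by
$$d(F)=\inf_{\lambda>0}\sup_{x>0}|S(x)-e^{-\lambda x}|.$$
By Theorem 2.2, a uniform result requires some control both at the origin and in the tail.

Let $\nu$ be continuous and strictly increasing on $[0,1]$, with $\nu(0)=0$ and with $\nu(x)/x^k$ non-increasing for some $k$. Let $B>1$. Denote by $\mathcal F(\nu,B)$ the class of continuous distributions which, after a change of scale, satisfy
$$|S(x)-e^{-x}|\le x\,\nu(x)\quad(0<x\le1),\qquad EX\le B. \tag{3}$$
For large $n$ define $x_n$ and $r_n$ by
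$$\sqrt{x_n}\,\nu(x_n)=\frac1{\log n},\qquad r_n=\nu(x_n). \tag{4}$$
Both sequences tend to zero.

**Theorem 2.5.**

1. *For every $\varepsilon>0$ there is $C$ such that, for all large $n$, the power is at least $1-\varepsilon$ against every $F\in\mathcal F(\nu,B)$ with $d(F)\ge Cr_n$.*
2. *There are $c>0$ and absolutely continuous $G_n\in\mathcal F(\nu,B)$, with $d(G_n)\ge cr_n$ for all large $n$, such that the power against $G_n$ tends to $\alpha$.*

If $\nu(x)$ is a constant multiple of $x^\beta$, then
$$r_n\asymp(\log n)^{-2\beta/(2\beta+1)}.$$
A density that is positive and Lipschitz near the origin satisfies the first condition in (3) with $\beta=1$, and the rate for that class is $(\log n)^{-2/3}$. For every $\nu$ we have $r_n\log n=x_n^{-1/2}\to\infty$.

## 3 Other characterization based tests

Consider an identity $\omega_1(X_1,\dots,X_\ell)\overset{d}{=}\omega_2(X_1,\dots,X_\ell)$, where $\omega_1,\omega_2:[0,\infty)^\ell\to[0,\infty)$ are Lipschitz and homogeneous of degree one. All the equidistribution characterizations reviewed in [4, Section 3] have this form. Put
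$$\Delta_n(t)=\frac1{n^\ell}\sum_{i_1,\dots,i_\ell}\Big(e^{-t\omega_1(X_{i_1},\dots,X_{i_\ell})}-e^{-t\omega_2(X_{i_1},\dots,X_{i_\ell})}\Big)$$
and define $T_n$ by (2). We now also allow $N(g)=|\int_0^\infty ge^{-at}dt|$, which gives the two-sided versions of the statistics $J_{n,a}$ from [13].

With $\mathbf e_1,\dots,\mathbf e_\ell$ denoting the unit vectors, let
$$\varphi(y)=\sum_{i=1}^\ell\big(e^{-y\omega_2(\mathbf e_i)}-e^{-y\omega_1(\mathbf e_i)}\big).$$
In the following four cases, $\varphi(y)=q(1-e^{-y})$.

| Characterization | $\omega_1$ | $\omega_2$ | $q$ |
|---|---|---|---|
| Desu | $x_1$ | $2\min(x_1,x_2)$ | $1$ |
| Puri–Rubin | $x_1$ | $\lvert x_1-x_2\rvert$ | $-1$ |
| Milošević–Obradović | $\max(x_1,x_2)$ | $\min(x_1,x_2)+x_3$ | $1$ |
| Obradović | $\max(x_1,x_2,x_3)$ | $x_1+\operatorname{med}(x_2,x_3,x_4)$ | $2$ |

**Theorem 3.1.** *Let $EX=\infty$, and let the critical values converge to a limit in $(0,\infty)$.*

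1. *If (C2) fails, the test is not consistent against $F$, whatever $\omega_1$ and $\omega_2$ are.*
2. *If (C2) holds and $\varphi(y)=q(1-e^{-y})$ with $q\ne0$, the test is consistent against $F$.*

*For such $\varphi$, the first limit in Theorem 2.4 holds with an additional factor $|q|$.*

In particular, the Puri–Rubin test $M^{\mathcal P}_{n,a}$ from [5] is not consistent against all alternatives, although its characterization is valid for all densities.

## 4 Comparison of tests

If $EX=\infty$, the empirical law of the scaled sample converges almost surely to the point mass at zero. The Lilliefors statistic $KS_n$ and the statistics $BH_n$ and $HE_n$ from [2] and [10] measure the distance of this law from the unit exponential. They therefore stay bounded away from zero, and the corresponding tests are consistent.

The statistic $D_n^{\mathcal D}=\sup_x|S_n(x)-S_n(x/2)^2|$ from [1] needs no scaling. Neither does the $L^\infty$ statistic at the boundary value $a=0$, namely $L^{\mathcal D}_{n,0}=\|\Delta_n\|$. Both are $O_P(n^{-1/2})$ under exponentiality. They converge almost surely to $\|D\|$ and $\|\Delta\|$, so these two tests are consistent whenever (C1) holds.

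The limiting powers against $S(x)\sim\kappa x^{-\gamma}$ are therefore as follows.

| Tests | $\gamma<1/2$ | $\gamma=1/2$ | $1/2<\gamma<1$ |
|---|---|---|---|
| $M^{\mathcal D}_{n,a}$, $L^{\mathcal D}_{n,a}$, $M^{\mathcal P}_{n,a}$, $\lvert J^{\mathcal D}_{n,a}\rvert$, $\lvert J^{\mathcal P}_{n,a}\rvert$ with $a>0$ | $0$ | in $(0,1)$ | $1$ |
| $KS_n$, $BH_n$, $HE_n$ | $1$ | $1$ | $1$ |
| $D_n^{\mathcal D}$, $L^{\mathcal D}_{n,0}$ | $1$ | $1$ | $1$ |

A data-driven choice of $a>0$ from a fixed finite grid does not change the zero in the first row, because all the statistics on the grid tend to zero.

For close alternatives, the ranking by efficiency is reversed in the worst case. Against Weibull alternatives, [4] reports efficiencies of $0.892$ for $L^{\mathcal D}_{n,5}$ and $0.538$ for $KS_n$. However, $KS_n\ge d(F)-\|S_n-S\|$, so the Lilliefors test uniformly detects distances of order $n^{-1/2}$. By Theorem 2.5, $L^{\mathcal D}_{n,a}$ requires distances of order $r_n$.

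## 5 Conclusion

We described all continuous alternatives against which the two Desu-type Laplace tests are consistent, and found the order of their uniform detection rate.

The failure under heavy tails comes from combining a homogeneous characterization with scaling by the sample mean, so a change of characterization does not cure it. For the $L^\infty$ statistic it is cured by taking $a=0$. We have not computed the efficiencies of that version, nor the best constants in Theorem 2.5.

## Appendix A – Proofs for fixed alternatives

Below, $c$ and $C$ are positive constants that may change from line to line. The first lemma concerns the statistics of Section 2.

**Lemma A.1.** *Let the $n$-th sample come from a continuous $G_n$, where $G_n\to F$ uniformly. Suppose that $\bar X\to\mu\in(0,\infty)$ and $\sqrt nN(\Delta_{G_n}(\cdot/\bar X))\to0$ in probability. Then $T_n\overset{d}{\to}N(Z_F(\cdot/\mu))$, where*
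$$Z_F(t)=-t\int_0^\infty e^{-tx}\big[W(S(x))-2S(x/2)W(S(x/2))\big]dx$$
*and $W$ is a Brownian bridge.*

*Proof.* The process $\sqrt n(S_n-(1-G_n))$ is a uniform empirical process evaluated at $1-G_n$. By Donsker's theorem it converges weakly to $W\circ S$ in the supremum norm. The map $g\mapsto t\hat g(t)$ does not increase this norm, so $\sqrt n(\Delta_n-\Delta_{G_n})$ converges weakly to $Z_F$.

The paths of $Z_F$ are continuous and vanish at $0$ and $\infty$. At such paths the map $(g,\mu)\mapsto N(g(\cdot/\mu))$ is continuous, and the continuous mapping theorem completes the proof. ∎

Put
$$\psi(y)=\frac{m(y)}y=E\min(1,X/y),\qquad \psi_n(y)=\frac1n\sum_{i=1}^n\min(1,X_i/y).$$
Both functions are continuous and non-increasing, and they tend to zero at infinity. Moreover,
$$E\psi_n(y)=\psi(y),\qquad \operatorname{Var}\big(\sqrt n\,\psi_n(y)\big)\le\psi(y). \tag{5}$$

**Lemma A.2.** *In the setting of Section 3, let $EX=\infty$. There are random $\epsilon_n\in[0,1]$, tending to zero almost surely, such that for all $t>0$*
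$$\Big|\Delta_n(t/\bar X)+\frac1n\sum_{i=1}^n\varphi(tY_i)\Big|\le C\epsilon_n(1+t)\,\psi_n(\bar X). \tag{6}$$
*Consequently $T_n\le C\sqrt n\,\psi_n(\bar X)$. If $\varphi(y)=q(1-e^{-y})$ with $q\neq0$, then also $T_n\ge c\sqrt n\,\psi_n(\bar X)$ for all large $n$, almost surely.*

*Proof.* Let $g=1-e^{-\omega}$, where $\omega$ is $\omega_1$ or $\omega_2$. This function is bounded and Lipschitz, and $g(0)=0$. Suppose $y_1$ is the largest coordinate of $\mathbf y$. Then both $|g(\mathbf y)-g(y_1\mathbf e_1)|$ and $\sum_{j>1}g(y_j\mathbf e_j)$ are at most $C\sum_{j>1}\min(1,y_j)$. Hence, for every $\mathbf y$,
$$\Big|g(\mathbf y)-\sum_ig(y_i\mathbf e_i)\Big|\le C\sum_{i\ne j}\min(1,y_i,y_j).$$
Take $\mathbf y=t(Y_{i_1},\dots,Y_{i_\ell})$ and average over all indices. The left side of (6) is then at most
$$\frac{C(1+t)}{n^2}\sum_{i,j}\min(1,Y_i,Y_j)=\frac{C(1+t)}{\bar X}\int_0^{\bar X}S_n^2 .$$
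Since $\psi_n(\bar X)=\bar X^{-1}\int_0^{\bar X}S_n$, we obtain (6) with $\epsilon_n=\int_0^{\bar X}S_n^2\big/\int_0^{\bar X}S_n$.

Almost surely $\bar X\to\infty$, and hence $\int_0^{\bar X}S_n\to\infty$. For every $A>0$,
$$\epsilon_n\le S_n(A)+A\Big/\int_0^{\bar X}S_n\to S(A).$$
Therefore $\epsilon_n\to0$. The bounds on $T_n$ follow from (6) and the inequalities
$$|\varphi(ty)|\le C(1+t)\min(1,y),\qquad 1-e^{-ty}\ge(1-e^{-t})\min(1,y).\qquad∎$$

*Proof of Theorem 3.1, parts 1 and 2.* Write $z(y)=y/\psi(y)^2$, so that (C2) reads $m(z(y))=o(y)$.

*Sufficiency.* Fix $K\ge1$ and choose $y_n\to\infty$ with $\sqrt n\,\psi(y_n)=K$. Then $ny_n=K^2z(y_n)$. By the concavity of $m$,
$$P(\bar X>y_n)\le E\sum_{i=1}^n\min\Big(1,\frac{X_i}{ny_n}\Big)=\frac{m(ny_n)}{y_n}\le K^2\,\frac{m(z(y_n))}{y_n}\to0.$$
On the complementary event, $\sqrt n\,\psi_n(\bar X)\ge\sqrt n\,\psi_n(y_n)$, and the right side tends to $K$ in probability by (5). As $K$ is arbitrary, Lemma A.2 gives $T_n\to\infty$ in probability.

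*Necessity.* If (C2) fails, there are $\delta\in(0,1]$ and a sequence $y\to\infty$ along which $m(z)\ge\delta y$, where $z=z(y)$. Fix $\theta\in(0,1)$ and take $n=\lceil\theta/\psi(y)^2\rceil$. Then $ny\ge\theta z$ and $\sqrt n\,\psi(y)\to\sqrt\theta$. We claim that
$$P(\bar X\ge\delta y/4)\ge\min\{\delta/12,\ 1-e^{-\theta\delta/2}\}. \tag{7}$$

Suppose first that $m(ny)\ge\delta y/2$. The variable $Q=\sum_i\min(1,X_i/(ny))$ is at most $\bar X/y$. Its mean is $u=m(ny)/y\ge\delta/2$, and $EQ^2\le u+u^2$. The Paley–Zygmund inequality gives
$$P(Q\ge u/2)\ge\frac{u}{4(1+u)}\ge\frac{\delta}{12}.$$

Suppose next that $m(ny)<\delta y/2$. Then $ny<z$ and $zS(ny)\ge m(z)-m(ny)\ge\delta y/2$, so $nS(ny)\ge\theta\delta/2$. With probability at least $1-e^{-\theta\delta/2}$ some observation exceeds $ny$, and then $\bar X>y$. This proves (7).

On the event in (7), Lemma A.2 and (5) yield
$$T_n\le C\sqrt n\,\psi_n(\delta y/4)\le\frac{4C}\delta\sqrt n\,\psi_n(y)=\frac{4C\sqrt\theta}{\delta}+o_P(1).$$
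Here $C$ does not depend on $\theta$. Choose $\theta$ so that $4C\sqrt\theta/\delta$ is below the limiting critical value. The acceptance probability then stays bounded away from zero along our sequence of sample sizes. ∎

*Proof of Theorem 2.2.* Suppose (C1) fails. Then $S(2^jx)=S(x)^{2^j}$, so the mean $\mu$ is finite. Also $\Delta\equiv0$. By Lemma A.1, the upper limit of the power is at most $P\{N(Z_F(\cdot/\mu))\ge c_\alpha\}$. This is less than one, because a centered Gaussian measure on a separable Banach space gives positive mass to every ball centered at zero.

Suppose (C1) holds and $\mu<\infty$. Then $m$ is bounded, so (C2) holds. By uniqueness of Laplace transforms, $\Delta\not\equiv0$. By (1), $T_n/\sqrt n\to N(\Delta(\cdot/\mu))>0$ almost surely, and the test is consistent.

The remaining case, $\mu=\infty$, is Theorem 3.1 with $q=1$. ∎

*Proof of Corollary 2.3.* For part 1 we may assume $m(y)\to\infty$. Since $m(z)\le Cz^{1/3}$,
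$$m\big(y^3/m(y)^2\big)\le Cy\,m(y)^{-2/3}=o(y).$$

For part 2 choose $\max(p,1/3)<u<v<2/3$. Put $s_1=2$ and $s_{j+1}=e^{s_j}$. Let $F$ be the mixture of the uniform laws on $[s_j,2s_j]$ with weights proportional to $s_j^{-u}$. Then $EX^p<\infty$, while $EX=\infty$, so (C1) holds.

Take $n=\lceil s_j^v\rceil$ and $y=s_j/n$. Since $v>u$, with probability tending to one some observation is at least $s_j$, and then $\bar X\ge y$. Moreover,
$$\sqrt n\,\psi(y)\le\sqrt n\Big(\frac{2s_{j-1}}y+Cs_j^{-u}\Big)\le C\big(s_j^{3v/2-1}\log s_j+s_j^{v/2-u}\big)\to0.$$
By Markov's inequality and Lemma A.2, $T_n\to0$ in probability along these $n$. ∎

*Proof of Theorem 2.4 and of the last assertion of Theorem 3.1.* By scale invariance we may assume $\kappa\Gamma(1-\gamma)=1$. Then $1-Ee^{-sX}\sim s^\gamma$ as $s\to0$ (see [7, Chapter XIII]). With $b_n=n^{1/\gamma-1}$, it follows that $\bar X/b_n\overset{d}{\to}U_\gamma$. Put
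$$\Psi_n(s)=n^{-\gamma}\sum_{i=1}^n\big(1-e^{-sX_i/b_n}\big).$$
For fixed $s$, its mean tends to $s^\gamma$ and its variance is $O(n^{-\gamma})$. The function $\Psi_n$ is increasing and concave, with $\Psi_n(0)=0$. Hence
$$\sup_{s>0}\frac{|\Psi_n(s)-s^\gamma|}{1+s}\to0\quad\text{in probability}.$$
Also $n^{1-\gamma}\psi_n(\bar X)\le2\Psi_n(b_n/\bar X)=O_P(1)$. So (6) gives, uniformly in $t$,
$$n^{1-\gamma}\Delta_n(t/\bar X)=-q\,t^\gamma(\bar X/b_n)^{-\gamma}+o_P(1)(1+t).$$
Applying $N$ proves the first limit. For $\gamma=1/2$ we have $U_{1/2}\overset{d}{=}1/(2\zeta^2)$, and the two norms of $\sqrt t$ are $(2ae)^{-1/2}$ and $1/a$. ∎

## Appendix B – Proofs for close alternatives

Both parts of Theorem 2.5 use, for a suitable $b>0$, the substitution
$$x(w)=b(\cosh w-1),\qquad \frac{dx}{x}=\sqrt{1+2b/x}\;dw\quad(w>0). \tag{8}$$
It satisfies $c\min(x,1)\le w^2\le Cx$. Constants do not depend on $n$ or $F$.

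### Proof of Theorem 2.5, part 1

*Step 1: reduction to a deterministic statement.* We may assume (3). There is $K$ such that, for all large $n$ and all such $F$, the event
$$\|S_n-S\|\le K/\sqrt n,\qquad 1/K\le\bar X\le K$$
has probability at least $1-\varepsilon$. This follows from the Dvoretzky–Kiefer–Wolfowitz and Markov inequalities, together with the fact that $S(\eta)\ge3/4$ for some $\eta>0$ depending only on $\nu$.

If the power is less than $1-\varepsilon$, some sample in this event has $T_n\le c_n$. By (1), with $b=1+aK$,
$$\int_0^\infty\Delta(t)^2e^{-2bt}dt\le C/n.$$
We have $\Delta=-t\hat D$ and $|\hat D|\le\int|D|\le3B$. Splitting the next integral at $t=n^{-1/3}$, we obtain
$$\int_0^\infty\hat D(t)^2e^{-2bt}dt\le Cn^{-1/3}. \tag{9}$$
Put
$$R(x)=S(x)-e^{-x},\qquad \rho=\sup_{x>0}\frac{|R(x)|}{\min(x,1)}.$$
Since $d(F)\le\rho$, it suffices to show that (3) and (9) imply $\rho\le Cr_n$ for large $n$.

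*Step 2: $\rho\to0$ uniformly.* Take any sequence of laws satisfying (3) and (9), with $n\to\infty$. It is tight. By Fatou's lemma, the survival function $S_*$ of any weak limit point satisfies $S_*(x)=S_*(x/2)^2$. By (3), $S_*(x)=1-x+o(x)$ at zero. Hence
$$S_*(x)=\lim_j S_*(x/2^j)^{2^j}=e^{-x}.$$
So $\|R\|\to0$. Finally, $\rho\le\nu(\eta)+\|R\|/\eta$ for every $\eta\in(0,1]$.

*Step 3: low frequencies are negligible.* The function $f(w)=\operatorname{sgn}(w)D(x(w))$ is odd and integrable on $\mathbb R$. We use the following identity for the Macdonald function [8, formula 6.611.3], which underlies the Kontorovich–Lebedev transform:
$$\int_0^\infty e^{-s\cosh w}K_{i\xi}(s)\,ds=\frac{\pi\sin\xi w}{\sinh w\,\sinh\pi\xi},\qquad w,\xi>0.$$
Since $|K_{i\xi}|\le K_0\in L^1\cap L^2$, Fubini's theorem gives
$$\int_0^\infty f(w)\sin\xi w\,dw=\frac{\sinh\pi\xi}{\pi}\int_0^\infty K_{i\xi}(bt)\,e^{-bt}\hat D(t)\,dt.$$
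By (9) and the Cauchy–Schwarz inequality, this is at most $Ce^{\pi\xi}n^{-1/6}$ in modulus. Put $\sigma=(\log n)/(12\pi)$. The Fourier transform of $f$ is then $O(n^{-1/12})$ on $[-\sigma,\sigma]$. By (4),
$$\frac1{\sigma\sqrt{x_n}}=12\pi r_n. \tag{10}$$

*Step 4: local averages of $D$.* This step is a localized form of Bohr's inequality [3] for primitives of functions with a spectral gap.

Let $H$ be an even Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Put $H_\sigma(w)=\sigma H(\sigma w)$. By Step 3, $\|f*H_\sigma\|\le\sigma^{-4}$ for large $n$. For an interval $I=[w_1,w_2]\subset(0,\infty)$ of length at most one,
$$\int_If=\int_If*H_\sigma+\int_{\mathbb R} f\cdot(\mathbf 1_I-\mathbf 1_I*H_\sigma),$$
and
$$|\mathbf 1_I-\mathbf 1_I*H_\sigma|(w)\le C\sum_{i=1}^2(1+\sigma|w-w_i|)^{-4}.$$
From $|D(x)|\le|R(x)|+2|R(x/2)|$ we get $|f(w)|\le C\rho\min(w^2,1)$. Therefore
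$$\Big|\int_If\Big|\le C\rho\Big(\frac{\min(w_2^2,1)}\sigma+\frac1{\sigma^3}\Big)+\frac1{\sigma^4}.$$

Now let $z\ge x_n/2$ and $[z_1,z_2]\subset[z/2,2z]$, with $z_2\le2z_1$. By (8), the corresponding $w$-interval has length at most one. By (10), $\sigma^{-2}\le C\min(z,1)$. So the integral of $f$ over any of its subintervals is at most $C(\rho+\sigma^{-1})\min(z,1)/\sigma$ in modulus.

For every non-negative non-increasing $g$, formula (8) and the second mean value theorem now give
$$\Big|\int_{z_1}^{z_2}g(x)D(x)\frac{dx}x\Big|\le Cg(z_1)\,\frac{\rho+\sigma^{-1}}{\sigma}\,\min(\sqrt z,1). \tag{11}$$

*Step 5: iteration of the Desu identity.* We have $R(y)=2e^{-y/2}R(y/2)+R(y/2)^2+D(y)$. With $g_j(y)=\exp\{-(1-2^{-j})y\}$, iteration yields
$$R(y)=\sum_{j=0}^{J-1}2^jg_j(y)D(y/2^j)+\sum_{j=0}^{J-1}2^jg_j(y)R(y/2^{j+1})^2+2^Jg_J(y)R(y/2^J). \tag{12}$$

Fix $x>x_n$ and $0<h\le1/2$, and let $J$ be the least integer with $x/2^J\le x_n/2$. We average (12) with respect to $dy/(hy)$ over each of the windows $[xe^{-h},x]$ and $[x,xe^h]$. On both windows $x/2\le y\le2x$, and $g_j(y)\le e^{-x/4}$ for $j\ge1$.

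By (3), the last term of (12) is at most $Cr_n\min(x,1)$ in modulus. The second sum is at most
$$\rho^2\min(x,1)+\rho^2x^2e^{-x/4}\le C\rho^2\min(x,1).$$
To the first sum we apply (11) with $z=x/2^j$. The modulus of its average is at most
$$C\,\frac{\rho+\sigma^{-1}}{h\sigma}\Big(\min(\sqrt x,1)+e^{-x/4}\sum_{j=1}^{J-1}\sqrt{2^jx}\Big)\le C\,\frac{\rho+\sigma^{-1}}{h\sigma\sqrt{x_n}}\,\min(x,1),$$
because $2^J\le4x/x_n$.

Since $S$ is monotone, $R(x)\le R(y)+Ch\min(x,1)$ on the left window, and $R(x)\ge R(y)-Ch\min(x,1)$ on the right one. For $x\le x_n$, condition (3) gives $|R(x)|\le r_nx$ directly. Collecting these bounds and using (10),
$$\rho\le C_0\Big(h+r_n+\rho^2+(\rho+\sigma^{-1})\frac{r_n}h\Big),$$
where $C_0$ does not depend on $h$.

Take $h=4C_0r_n$. For large $n$ we have $h\le1/2$, and $C_0\rho\le1/4$ by Step 2. Also $\sigma^{-1}\le12\pi r_n$. Hence $\rho\le Cr_n+\rho/2$, as required. ∎

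### Proof of Theorem 2.5, part 2

We prescribe a rapidly oscillating function $D$ concentrated near $x_n$, and then find the law that produces it. Put $b=a/4$ and $\sigma=\log n$, so that $\sigma\sqrt{x_n}=1/r_n$. Let $w(x)\ge0$ be the inverse of (8).

*Step 1: the oscillation.* The function $\sin^2v/v$ has a unique point of global maximum $v_*$ on $(0,\infty)$, namely the root of $\tan v=2v$ in $(0,\pi/2)$. It is also bounded by $\min(v,1/v)$. We can therefore fix an integer $k\ge2$ so large that $\nu(x)/x^k$ is non-increasing and the even entire function $\chi(v)=(\sin^2v/v)^{2k}$ satisfies
$$\sum_{i\in\mathbb Z\setminus\{0\}}\chi(2^{i/2}v_*)\le\tfrac12\chi(v_*). \tag{13}$$
For a small constant $\delta\in(0,1)$ define
$$p(x)=\delta r_n\,xe^{-3x}\,\chi\Big(\frac{w(x)}{\sqrt{x_n}}\Big)\sin(\sigma w(x)),\qquad \Theta(x)=\min\Big\{\Big(\frac x{x_n}\Big)^k,\frac{x_n}x\Big\}.$$
We have $xw'(x)=\tanh(w/2)\le w/2$ and
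$$(1+v)\chi(v)+v|\chi'(v)|\le C\min(v^{2k},v^{-2}).$$
Together with $c\min(x,1)\le w^2\le Cx$, these give
$$\frac{|p(x)|}{r_nx}+|p'(x)|\le C\delta e^{-2x}\Theta(x). \tag{14}$$
Summing geometric series, we also have
$$\sum_{j\ge0}\Theta(x/2^j)\le C\min\{(x/x_n)^k,1\}. \tag{15}$$

*Step 2: the alternative.* Let $\mathcal U$ be the set of functions $u$ on $[0,\infty)$ with $u(0)=0$ and Lipschitz constant at most $1/2$. It is complete under the norm $|u|_*=\sup_x|u(x)|/x$. Put
$$\Lambda_u(y)=-\log\big(1-p(y)e^{2u(y/2)}\big),\qquad \Phi u(x)=\sum_{j\ge0}2^j\Lambda_u(x/2^j).$$
Let $u,\tilde u\in\mathcal U$ and let $\delta$ be small. Since $e^{2u(y/2)}\le e^{y/2}$, inequality (14) gives
$$|\Lambda_u(y)|\le C\delta r_ny\Theta(y),\qquad |\Lambda_u'(y)|\le C\delta\Theta(y)\ \text{ a.e.},$$
$$|\Lambda_u(y)-\Lambda_{\tilde u}(y)|\le C\delta r_ny\Theta(y)\,|u-\tilde u|_* .$$
By (15), for small $\delta$ the map $\Phi$ is a contraction of $\mathcal U$ into itself. Its fixed point $u$ satisfies
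$$e^{-u(x)}=e^{-2u(x/2)}-p(x),\qquad |u(x)|\le C\delta r_nx\min\{(x/x_n)^k,1\}. \tag{16}$$

Let $G_n$ have the survival function $S(x)=e^{-x-u(x)}$. Its hazard rate lies in $[1/2,3/2]$, and by (16) it has $D(x)=-e^{-x}p(x)$.

We have $|S(x)-e^{-x}|\le|u(x)|e^{-x/2}$, and $\nu(x)\ge r_n\min\{(x/x_n)^k,1\}$ on $(0,1]$. So the first condition in (3) holds once $\delta$ is small enough, and we now fix $\delta$. The laws $G_n$ converge uniformly to the unit exponential, their means tend to one, and their variances are bounded. Hence $G_n\in\mathcal F(\nu,B)$ for large $n$, and $\bar X\to1$ in probability.

*Step 3: the distance.* By (14) and (16), $|\Lambda_u(y)-p(y)|\le Cr_n^2y\Theta(y)$. Thus
$$\frac{u(x)}x=\sum_{j\ge0}\frac{p(x/2^j)}{x/2^j}+O(r_n^2). \tag{17}$$
Since $\sigma\sqrt{x_n}\to\infty$, there are points $y_n^\pm$ with
$$w(y_n^\pm)/\sqrt{x_n}\to v_*,\qquad \sin(\sigma w(y_n^\pm))=\pm1.$$
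Let $z_n^\pm\in[1,2)$ be $y_n^\pm$ multiplied by a power of two, and take $x=z_n^\pm$ in (17).

The terms of the sum correspond to the points $2^iy_n^\pm$. For each fixed $i\in\mathbb Z$ we have $w(2^iy_n^\pm)/\sqrt{x_n}\to2^{i/2}v_*$. By (14), the $i$-th term is $O(r_n2^{-|i|})$ uniformly in $i$. Dominated convergence and (13) give
$$\pm\frac{u(z_n^\pm)}{z_n^\pm}\ge\delta r_n\big(\tfrac12\chi(v_*)+o(1)\big).$$
So $S(x)-e^{-x}$ takes a value above $cr_n$ and a value below $-cr_n$. For every $\lambda$, the difference $e^{-\lambda x}-e^{-x}$ has constant sign. Therefore $d(G_n)\ge cr_n$.

*Step 4: the power.* Using (8) and parity,
$$\Delta_{G_n}(t)=\frac{\delta r_nt}{2i}\int_{\mathbb R}x(w)x'(w)\,e^{-(t+4)x(w)}\,\chi\big(w/\sqrt{x_n}\big)\,e^{i\sigma w}\,dw.$$
The integrand is entire. For $0\le\operatorname{Im}w\le1$ we have
$$\operatorname{Re}x(w)\ge b\big(\tfrac12\cosh(\operatorname{Re}w)-1\big),$$
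so we may move the path of integration to $\operatorname{Im}w=1$. On that line
$$|e^{i\sigma w}|=\frac1n,\qquad |e^{-tx(w)}|\le e^{bt/2},\qquad \big|\chi(w/\sqrt{x_n})\big|\le e^{4k/\sqrt{x_n}}=n^{4kr_n},$$
and $x(w)x'(w)e^{-4x(w)}$ is integrable. Hence
$$|\Delta_{G_n}(t)|\le Cn^{-1+4kr_n}\,te^{at/8}.$$
On the event $\bar X\ge1/2$ this gives $\sqrt nN(\Delta_{G_n}(\cdot/\bar X))\to0$. By Lemma A.1, $T_n$ has the same limit law as under exponentiality, and the power tends to $\alpha$. ∎
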